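# Boosting the AUC with Few Reference Items, or None

Claude

*Autonomous unpublished manuscript*

## Abstract

Long and Servedio boost a weak ranker with AUC $1/2+\gamma$ to AUC $1-\epsilon$ by cutting each of $O(\log(1/\epsilon)/\gamma^2)$ weak rankings at its own reference item. We determine, up to constant factors, how many reference items are needed when the final hypothesis sees the weak rankings only through comparisons. We work in their noise-free model, on finite domains. There $\lceil 20/\gamma\rceil$ items suffice for every $\epsilon$, and the best advantage over $1/2$ that $k$ items can guarantee is $\Theta(\min\{1,(k+1)\gamma\})$. With no reference items, weighted votes of pairwise comparisons can be guaranteed to reach AUC arbitrarily close to 1 if and only if the weak AUC is at least $7/8$. For weak AUC $7/8-\Delta$, their optimal worst-case loss is $\Theta(\Delta)$.

## 1 Introduction

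**Background.** A weak ranker with advantage $\gamma$ achieves an area under the ROC curve (AUC) of at least $1/2+\gamma$ on every distribution that contains both classes. Long and Servedio [13] proved that any such ranker can be boosted to AUC $1-\epsilon$. Their algorithms begin by turning each weak ranking into a classifier, cutting it at a well-chosen threshold.

The AUC depends only on the order of the items. In terms of order, a threshold is a stored reference item, or *anchor*, and the classifier asks whether a new item is ranked at least as high as the anchor. The AUCBoost algorithm of [13] uses one anchor in each of its $O(\log(1/\epsilon)/\gamma^2)$ rounds.

How far can this be improved? Different rounds might share anchors. One might also hope to dispense with anchors, either by letting the weak rankers vote on each pair of items or by adding up their scores.

**Our Results.** We use the noise-free abstract model of [13, Section 3] on a finite domain, such as a training set. We count anchors and calls to the weak ranker, and do not analyze running time or sampling.

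For hypotheses that depend only on comparisons, the best AUC that can be guaranteed with $k$ anchors is
$$\tfrac12+\Theta\big(\min\{1,(k+1)\gamma\}\big).$$
Moreover, $\lceil20/\gamma\rceil$ anchors suffice for AUC $1-\epsilon$, with the same order of calls as in [13]. Thus the dependence of the number of anchors on $\epsilon$ disappears, and so does one factor of $1/\gamma$. The other factor is necessary.

Without anchors, a hypothesis must order two items using only the way each weak ranker orders those two items. Writing $a=1/2+\gamma$, we find two sharp thresholds. The table gives worst-case guarantees.

| Weak AUC | Weighted votes | Arbitrary pairwise rules |
|---|---|---|
| $a\le3/4$ | AUC at most $3/4$ | AUC at most $3/4$ |
| $3/4<a<7/8$ | best AUC is $1-\Theta(7/8-a)$ | AUC 1 is attainable, but $1-\epsilon$ takes $\Omega((7/8-a)/\epsilon)$ calls |
| $a=7/8$ | $1-\epsilon$ with $O(1/\epsilon^3)$ calls | the same bound holds |
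| $a>7/8$ | $1-\epsilon$ with $O_a(\log(1/\epsilon))$ calls | the same bound holds |

Finally, for every $\gamma$, linear combinations of the raw scores cannot guarantee any improvement over a single weak ranker, if the number of calls is bounded independently of the domain.

Our lower bounds hold even if the booster knows every label and has unlimited time.

**Related work.** Freund [9] determined the number of weak hypotheses needed to boost classifiers. We know of no earlier study of the number of anchors needed to boost the AUC. RankBoost [10] adds up scores, and its analysis uses a measure of weak ranker quality other than the AUC. Section 5 shows that this difference is unavoidable. Perrot and von Luxburg [14] boost classifiers built from distance comparisons with reference points.

Cohen, Schapire and Singer [6] combine rankings by weighted votes on pairs. Such votes can be intransitive, but Ailon and Mohri [1] convert them to rankings with the same expected AUC. Our rules without anchors are those satisfying a version of Arrow's independence of irrelevant alternatives [2].

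Our upper bound on anchors uses a theorem about elections. Elkind, Lang and Saffidine [8] asked for small committees to which few voters prefer any one outsider. Jiang, Munagala and Wang [12] obtained the optimal order of size, and we use the constant of Charikar, Lassota, Ramakrishnan, Vetta and Wang [5].

**Methods.** To share anchors, we let the thresholds elect them. Each threshold is a voter who likes the items just above it. Moving a threshold to its favorite committee member changes its prediction on $x$ only if it prefers $x$ to the whole committee. A good committee therefore preserves the margins of all items at once.

The number $7/8$ arises because a vote must be trained on correlated pairs, whereas the AUC concerns independent pairs. A ranking can invert half the pairs of a matching while inverting only about an eighth of all pairs. To force a loss linear in $7/8-a$, we choose the inverted half from the rows of a random sign matrix.

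**Outline.** Section 2 sets up the model. Section 3 bounds the number of anchors, Section 4 treats rules without anchors, and Section 5 treats sums of scores.

## 2 Preliminaries

**Rankings and preferences.** The domain $X$ is a finite set of positive and negative items. A distribution $\mathcal D$ gives weight to both classes and has class conditionals $\mathcal D^+$ and $\mathcal D^-$. We use $u$ for positive items and $v$ for negative ones. Throughout, $0<\gamma<1/2$ and $0<\epsilon<1$.

A *preference function* is a map $\psi:X\times X\to[0,1]$ with $\psi(x,x')+\psi(x',x)=1$. Fractional values represent ties or randomization. For distributions $p$ on positive items and $q$ on negative items, let
$$\mathrm{AUC}(\psi;p,q)=\mathbf E_{u\sim p,\,v\sim q}[\psi(u,v)].$$
The *loss* is $1-\mathrm{AUC}$. When $p,q$ are not mentioned they are $\mathcal D^+,\mathcal D^-$.

For $h:X\to\mathbf R$, put $\sigma_h(x,x')=\mathrm{sign}(h(x)-h(x'))\in\{-1,0,1\}$. Identifying $h$ with the preference function $(1+\sigma_h)/2$ gives the usual AUC. For the indicator of a set $U$, Lemma 5 of [13] reads
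$$\mathrm{AUC}(\mathbf 1_U;p,q)=\tfrac12+\tfrac12\big(p(U)-q(U)\big).\tag{1}$$

**Definition 1** *A* weak ranker with advantage $\gamma$ *maps every query $(p,q)$ to a function $h:X\to\mathbf R$ with $\mathrm{AUC}(h;p,q)\ge1/2+\gamma$. An* instance with advantage $\gamma$ *consists of a labeled domain, a distribution $\mathcal D$, and such a ranker.*

**Anchors.** A booster makes adaptive queries and receives answers $h_1,\dots,h_T$.

**Definition 2** *A preference function $\psi$* uses $k$ anchors *if there is a set $Z\subseteq X$ of size at most $k$ such that $\psi(x,x')$ is determined by the values*
$$\sigma_{h_t}(x,x'),\quad\sigma_{h_t}(x,z),\quad\sigma_{h_t}(x',z)\qquad(t\le T,\ z\in Z).$$

The set $Z$ and the rule may be chosen after all the answers are seen. A *weighted vote* is a preference function $(1+\mathrm{sign}\sum_t\alpha_t\sigma_{h_t})/2$ with real weights $\alpha_t$. It uses no anchors. A *majority vote* has all weights equal to 1.

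## 3 How many anchors are needed?

The two theorems of this section together determine the optimal advantage up to a constant factor.

**Theorem 3** *Let $N=\lfloor1/(2\gamma)\rfloor$. There is an instance with advantage $\gamma$ on which, after any number of calls, every preference function using $k<N$ anchors has loss at least*
$$\frac{(N-k)(N-k-1)}{2N^2}.$$
*Consequently, on this instance $k\ge0$ anchors give AUC at most $1/2+(4k+2)\gamma$, and AUC $1-\epsilon$ requires at least $(1-\sqrt{2\epsilon})N-1$ anchors.*

**Theorem 4** *On every instance with advantage $\gamma$:*

*(a) With $\lceil8\ln(1/\epsilon)/\gamma^2\rceil$ calls, one can find a ranking function that uses $\lceil20/\gamma\rceil$ anchors and has AUC at least $1-\epsilon$.*

*(b) For each integer $0\le k<20/\gamma$, with $\lceil8\ln(32/\gamma)/\gamma^2\rceil$ calls one can find a ranking function that uses $k$ anchors and has AUC at least $1/2+(k+1)\gamma/2000$.*

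When $1/(2\gamma)$ is an integer, Theorem 3 says that no rule without anchors improves on the guarantee of a single call.

**Proof of Theorem 3:** Let $\mathcal D$ be uniform on $X_N=\{u_1,\dots,u_N,v_1,\dots,v_N\}$. Given a query, write $p_i=p(u_i)$ and $q_i=q(v_i)$. The ranker sorts the indices by decreasing $p_i/q_i$, placing those with $p_i=q_i=0$ anywhere. It lists the pairs from top to bottom in this order, with $u_i$ immediately above $v_i$.

The inverted pairs are the $(u_j,v_i)$ with $i$ listed before $j$. For these, $p_jq_i\le p_iq_j$, so $p_jq_i\le s_is_j$, where $s_i=\sqrt{p_iq_i}$. By two applications of Cauchy–Schwarz, the loss on the query is at most
$$\sum_{i<j}s_is_j\le\frac12\Big(1-\frac1N\Big)\Big(\sum_is_i\Big)^2\le\frac12-\frac1{2N}\le\frac12-\gamma.$$

Now fix $Z$, and call $i$ *free* if neither $u_i$ nor $v_i$ is in $Z$. At least $N-k$ indices are free. In every answer, $u_i$ and $v_i$ compare in the same way with each other item. So for distinct free $i,j$,
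$$\psi(u_i,v_j)=\psi(v_i,u_j)=1-\psi(u_j,v_i).$$
Each such set $\{i,j\}$ contributes $1/N^2$ to the loss, which gives the stated bound. It follows that the AUC is at most $1/2+(2k+1)/(2N)$, a bound that is trivial for $k\ge N$. Since $1/N\le4\gamma$, this gives the first consequence. For the second, loss at most $\epsilon$ with $k<N$ implies $(N-k-1)^2\le2\epsilon N^2$. $\square$

A *cut* of $h$ is a set $\{x:h(x)\ge h(z)\}$ with $z\in X$. The upper bound starts from a standard margin argument (see [10, 15]), which we include to fix the constants.

**Lemma 5** *With $T=\lceil8\ln(1/\epsilon)/\gamma^2\rceil$ calls, one can find cuts $U_t$ of the answers $h_t$ and a number $\tau\le1$ such that $f=\frac1T\sum_t\mathbf 1_{U_t}$ satisfies*
$$\mathcal D^+[f<\tau+\gamma/2]\le\epsilon\qquad\text{and}\qquad\mathcal D^-[f>\tau]\le\epsilon.$$

**Proof:** In round $t$, query
$$p_t\propto\mathcal D^+\exp\Big(-\gamma\sum_{s<t}\mathbf 1_{U_s}\Big),\qquad q_t\propto\mathcal D^-\exp\Big(\gamma\sum_{s<t}\mathbf 1_{U_s}\Big).$$
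As in [13], some vertex of the ROC curve of $h_t$ lies at least $\gamma$ above the diagonal. This gives a cut with $p_t(U_t)-q_t(U_t)\ge\gamma$.

Let $\bar p$ and $\bar q$ be the averages of $p_t(U_t)$ and $q_t(U_t)$. By telescoping and Hoeffding's lemma,
$$\mathbf E_{\mathcal D^+}[e^{-\gamma Tf}]=\prod_t\mathbf E_{p_t}[e^{-\gamma\mathbf 1_{U_t}}]\le e^{-\gamma T\bar p+\gamma^2T/8}.$$
Markov's inequality gives $\mathcal D^+[f<\bar p-\gamma/4]\le e^{-\gamma^2T/8}\le\epsilon$. Symmetrically, $\mathcal D^-[f>\bar q+\gamma/4]\le\epsilon$. Since $\bar q+\gamma\le\bar p\le1$, we may take $\tau=\bar q+\gamma/4$. $\square$

**Lemma 6 ([5, Theorem 2])** *Suppose each of finitely many voters linearly orders a finite set of candidates. For every $j\ge1$ there is a nonempty set $Z$ of at most $j$ candidates such that, for every candidate $x$, the fraction of voters who prefer $x$ to all members of $Z$ is less than $9.8217/j$.*

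The next lemma moves any number of cuts onto a few shared anchors.

**Lemma 7** *Let $U_t$ be a cut of $h_t$ for $t\le T$, and let $j\ge1$. There are a set $Z$ of at most $j$ items and sets $U'_t\subseteq U_t$, each either empty or a cut of $h_t$ at a member of $Z$, such that every $x\in X$ lies in fewer than $10T/j$ of the sets $U_t\setminus U'_t$.*

**Proof:** Hold an election with candidate set $X$. Voter $t$ lists the members of $U_t$ first, in increasing order of $h_t$, and then the remaining items. Ties are broken arbitrarily. Take $Z$ from Lemma 6, and let $z_t$ be the favorite of voter $t$ in $Z$.

If $z_t\in U_t$, set $U'_t=\{x:h_t(x)\ge h_t(z_t)\}$. Otherwise set $U'_t=\emptyset$. In both cases, voter $t$ prefers every $x\in U_t\setminus U'_t$ to $z_t$, and hence to all of $Z$. $\square$

**Proof of Theorem 4:** (a) Apply Lemma 5, and then Lemma 7 with $j=\lceil20/\gamma\rceil$. The function $f'=\frac1T\sum_t\mathbf 1_{U'_t}$ is determined by comparisons with $Z$, and $f-\gamma/2<f'\le f$ everywhere. The classifier $\mathbf 1[f'>\tau]$ therefore has error at most $\epsilon$ on each class. Equation (1) completes the proof.

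(b) For $k<40$, output a single weak ranking of $\mathcal D$, which uses no anchors. Suppose $k\ge40$. The rounding error can now exceed the margin, so we spend some anchors on sampling that error.

Apply Lemma 5 with $\epsilon=\gamma/32$ and Lemma 7 with $j=\lceil k/2\rceil$, and define $f'$ as before. Then $R=f-f'$ takes values in $[0,20/k]$. Draw $r=\lceil k/40\rceil$ indices $t$ independently and uniformly, and let $J$ be the union of the corresponding sets $U_t\setminus U'_t$. Membership in $J$ can be decided with $r$ further anchors, and $j+r\le k$. We have
$$\mathbf{Pr}[x\in J]=\phi(R(x)),\qquad\text{where }\phi(y)=1-(1-y)^r.$$
On $[0,20/k]$, the derivative of $\phi$ is at least $r(1-20(r-1)/k)\ge r/2$.

Let $b(x)=\tau-f'(x)\le1$, and define
$$g(x)=\begin{cases}\mathbf 1_J(x)-\phi(b(x))&\text{if }b(x)\ge0,\\ \mathbf 1_J(x)+1&\text{if }b(x)<0.\end{cases}$$
This function takes values in $[-1,2]$ and is determined by comparisons with the anchors. Put $d=r\gamma/4$. Since $k<20/\gamma$, we have $d\le1$.

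If $f(x)\le\tau$, then $0\le R(x)\le b(x)$, so $\mathbf E_J[g(x)]\le0$. If $f(x)\ge\tau+\gamma/2$, then $R(x)\ge b(x)+\gamma/2$, so $\mathbf E_J[g(x)]\ge d$ in either case of the definition. Allowing for the exceptional items in Lemma 5, some choice of $J$ gives
$$\mathbf E_{\mathcal D^+}[g]-\mathbf E_{\mathcal D^-}[g]\ge(d-2\epsilon)-2\epsilon\ge r\gamma/8.$$
The left side equals $\int_{-1}^2(\mathcal D^+[g>\theta]-\mathcal D^-[g>\theta])\,d\theta$, so the integrand is at least $r\gamma/24$ for some $\theta$. By (1), the AUC of $\mathbf 1[g>\theta]$ exceeds $1/2$ by at least
$$r\gamma/48\ge k\gamma/1920\ge(k+1)\gamma/2000.\qquad\square$$

## 4 Boosting without anchors

Throughout this section let $\Delta=3/8-\gamma$. The weak ranker thus has AUC at least $7/8-\Delta$, or equivalently loss at most $1/8+\Delta$.

**Theorem 8** *On every instance with advantage $\gamma$, a majority vote with loss at most $\epsilon$ can be found*

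*(a) with $\lceil\ln(1/\epsilon)/(8\Delta^2)\rceil$ calls, if $\Delta<0$;*

*(b) with $O(1/\epsilon^3)$ calls, if $\Delta\le\epsilon/1000$.*

**Theorem 9** *There is an absolute constant $c>0$ such that the following hold whenever $\Delta>0$.*

*(a) There is an instance with advantage $\gamma$ on which every weighted vote, after any number of calls, has loss at least $c\Delta$.*

*(b) For every $T\ge1$, there is an instance with advantage $\gamma$ on which every preference function that uses no anchors, after at most $T$ calls, has loss at least $\Delta/(5T)$.*

By Theorems 8(b) and 9(a), the optimal worst-case loss of weighted votes is $\Theta(\Delta)$ for $\Delta>0$.

We first relate correlated pairs to independent pairs. The discrepancy between the two is familiar in statistics [11], and the first inequality below is elementary. The second is what gives the correct behavior near $7/8$.

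**Lemma 10** *Let $G$ be a distribution on positive–negative pairs, with marginals $p$ and $q$. Let $h$ have loss $\ell$ on $(p,q)$, and let $e=(1-\mathbf E_G[\sigma_h])/2$. Then $2\ell\ge e^2$. If also $G\le K\cdot(\mathcal D^+\times\mathcal D^-)$ pointwise, where $K\ge1$, then*
$$2\ell\ge e^2+\frac{(\max\{e-1/4,\,0\})^2}{6K}.$$

**Proof:** Breaking ties uniformly at random preserves $e$ and $\ell$ in expectation, and both right sides are convex in $e$. We may therefore assume that $h$ has no ties.

Associate with each inverted pair $(u,v)$ the interval $[h(u),h(v)]$. Draw $(u,v)$ and $(u',v')$ independently from $G$. If both are inverted, then at least one of $(u,v')$ and $(u',v)$ is inverted. If their intervals also intersect, then both cross pairs are inverted. Each cross pair has distribution $p\times q$, so
$$2\ell\ge e^2+\mathbf{Pr}[\text{both pairs are inverted and their intervals intersect}].\tag{2}$$

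To bound the last term, let $m=\lceil2K\rceil$ and $\mu=\mathcal D^++\mathcal D^-$. Scan $X$ in increasing order of $h$. For each $i=1,\dots,2m$, mark the first item at which the cumulative $\mu$-mass reaches $i/m$. Each maximal run $I$ of unmarked items has $\mu(I)\le1/m$. The $G$-mass of the pairs lying within a single run is thus at most
$$K\sum_I\mathcal D^+(I)\mathcal D^-(I)\le\frac K4\sum_I\mu(I)^2\le\frac K{2m}\le\frac14.$$
Every other inverted pair has a marked item in its interval, and we assign it to one such item. The assigned pairs have mass at least $e-1/4$, and they fall into at most $2m\le6K$ groups. Intervals in the same group intersect. Cauchy–Schwarz now gives the required bound on the last term of (2). $\square$

**Proof of Theorem 8:** The booster maintains the vote total $V=\sum_t\sigma_{h_t}$, initially zero. In each round it forms a distribution $G$ on pairs and queries the marginals of $G$.

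(a) Let $\lambda=4|\Delta|$ and $G\propto e^{-\lambda V}(\mathcal D^+\times\mathcal D^-)$. By Lemma 10, each answer has
$$\mathbf E_G[\sigma_h]\ge1-2\sqrt{1/4+2\Delta}\ge\lambda.$$
By Hoeffding's lemma, each round multiplies $\mathbf E[e^{-\lambda V}]$ by at most $e^{-\lambda^2/2}$. Hence the loss is at most $\mathbf{Pr}[V\le0]\le e^{-8\Delta^2T}$.

(b) We cap the weights, as in MadaBoost [7]. Let $\lambda=\epsilon/300$ and $\omega(y)=\min\{1,e^{-\lambda y}\}$. While $\mathbf{Pr}[V\le0]>\epsilon$, use $G\propto\omega(V)(\mathcal D^+\times\mathcal D^-)$. The normalizer $W=\mathbf E[\omega(V)]$ exceeds $\epsilon$, so Lemma 10 applies with $K=1/\epsilon$. If an answer had $e\ge1/2-\lambda$, we would get
$$2\ell\ge\frac14-\lambda+\frac\epsilon{150}=\frac14+\frac\epsilon{300}>\frac14+2\Delta,$$
contrary to the weak ranking guarantee. Thus $\mathbf E_G[\sigma_h]>2\lambda$.

Let $\Phi(y)=e^{-\lambda y}$ for $y\ge0$ and $\Phi(y)=1-\lambda y$ for $y<0$. Then $\Phi'=-\lambda\omega$, and $\Phi'$ is Lipschitz with constant $2\lambda^2\omega(y)$ on $[y-1,y+1]$. So for $|\sigma|\le1$,
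$$\Phi(y+\sigma)\le\Phi(y)-\lambda\sigma\omega(y)+\lambda^2\omega(y).$$
Each round therefore lowers $\mathbf E[\Phi(V)]$ by at least $\lambda^2W\ge\lambda^2\epsilon$. This quantity starts at 1 and is nonnegative, so there are at most $1/(\lambda^2\epsilon)$ rounds. $\square$

Both lower bounds use the uniform distribution on the domain $X_N$ from Section 3. For a query $(p,q)$, let $w_i=(p_i+q_i)/2$. This is a probability vector on $[N]=\{1,\dots,N\}$.

**Lemma 11** *For every query and every $S\subseteq[N]$, there is a ranking without ties that puts $u_i$ below $v_i$ exactly when $i\in S$, and whose loss on the query is at most*
$$\frac12\Big(w(S)^2+\sum_{i\in S}w_i^2\Big).$$

**Proof:** For $i\notin S$, put $u_i$ at the top and $v_i$ at the bottom. In between, list the pairs indexed by $S$, with $v_i$ immediately above $u_i$. Use increasing or decreasing order of index, whichever is better. The average loss of these two orders is
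$$\sum_{i\in S}p_iq_i+\frac12\sum_{i,j\in S,\ i\ne j}p_iq_j=\frac12\Big(p(S)q(S)+\sum_{i\in S}p_iq_i\Big).$$
Apply the AM–GM inequality to each product. $\square$

For Theorem 9(a), we need enough sets $S$ to answer every query, but so few that no weighted vote can get most of the pairs $(u_i,v_i)$ right. The next lemma supplies them.

**Lemma 12** *There are absolute constants $C_0$ and $C_1$ such that, for all sufficiently large $d$ and $N=C_0d$, some matrix $B\in\{-1,1\}^{d\times N}$ has the following properties.*

*(i) Every linear combination of its rows has at least $N/4$ nonpositive coordinates.*

*(ii) For every probability vector $w$, there is a row or negated row whose set $S$ of negative coordinates satisfies $w(S)^2+\sum_{i\in S}w_i^2\le1/4+C_1/d$.*

**Proof:** Choose $B$ uniformly at random. Its columns are independent and symmetric, so each open halfspace through the origin contains a given column with probability at most $1/2$. These halfspaces have VC dimension $d$. By uniform convergence [16], if the integer $C_0$ is large enough, then with probability at least $3/4$ none of them contains more than $3N/4$ columns. This is (i).

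For (ii) we use the restricted isometry property [3, Theorem 5.2]. There are absolute constants $c_1,c_2>0$ such that, if $s\le c_1d/\log(N/s)$, then with probability at least $1-2e^{-c_2d}$ every vector $y$ with at most $s$ nonzero coordinates satisfies
$$0.9\|y\|_2\le\|By\|_2/\sqrt d\le1.1\|y\|_2.\tag{3}$$
Since $N=C_0d$, we can take $s=\lfloor\beta d\rfloor$ for a small absolute constant $\beta>0$. For large $d$, fix a matrix satisfying both (i) and (3).

Following [4], split $w$ into vectors $w^{(0)},w^{(1)},\dots$ holding its $s$ largest coordinates, the next $s$, and so on. For $j\ge1$ we have $\|w^{(j)}\|_2\le\|w^{(j-1)}\|_1/\sqrt s$, so $\sum_{j\ge1}\|w^{(j)}\|_2\le1/\sqrt s$. With $\rho=\|Bw\|_\infty$, (3) gives
$$\rho\ge\frac{\|Bw\|_2}{\sqrt d}\ge0.9\|w^{(0)}\|_2-\frac{1.1}{\sqrt s}\ge0.9\|w\|_2-\frac2{\sqrt s}.$$
Using $(y+y')^2\le1.1y^2+11y'^2$, we obtain $\|w\|_2^2\le1.4\rho^2+56/s$.

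Choose a row or negated row whose inner product with $w$ is $\rho$, so that $w(S)=(1-\rho)/2$. If $\rho\ge0.3$, the quantity in (ii) is at most $2w(S)^2\le0.245$. If $\rho<0.3$, it is at most
$$\frac{(1-\rho)^2}4+\|w\|_2^2\le\frac14-\frac\rho2+1.65\rho^2+\frac{56}s\le\frac14+\frac{56}s.$$
This proves (ii) with $C_1=112/\beta$. $\square$

**Proof of Theorem 9:** (a) Apply Lemma 12 with $d=O(1/\Delta)$ large enough that $C_1/d\le2\Delta$. On each query, the ranker chooses $S$ by (ii) and returns the ranking of Lemma 11. Its loss is at most $1/8+\Delta$, as required.

For every answer $h$, the vector $(\sigma_h(u_i,v_i))_{i\le N}$ is a row of $B$ or its negation. By (i), any weighted vote has a nonpositive total on at least $N/4$ of these pairs. Each contributes at least $1/(2N^2)$ to the loss, which is therefore at least $1/(8N)\ge c\Delta$.

(b) Let $M=\lceil T/(4\Delta)\rceil$ and $N=2M$, and group the indices into couples $\{i,i+M\}$. On a query, the ranker *skips* a couple if both its members have $w$-weight above $4\Delta$. From every other couple it puts one member of smallest weight into $S$. Then $w(S)\le1/2$ and $\sum_{i\in S}w_i^2\le2\Delta$, so Lemma 11 supplies a valid answer.

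Each call skips at most $1/(8\Delta)$ couples, so at least $M/2$ couples are never skipped. For such a couple $\{i,i'\}$, every answer satisfies $\sigma_h(u_i,v_i)=\sigma_h(v_{i'},u_{i'})$. A rule without anchors must then have $\psi(u_i,v_i)+\psi(u_{i'},v_{i'})=1$. Its loss is at least $(M/2)/N^2=1/(8M)$. Since $\Delta<3/8$, we have $M\le5T/(8\Delta)$, and the bound follows. $\square$

If neither the rule nor the number of calls is restricted, the threshold drops to $3/4$.

**Theorem 13** *If $\gamma\le1/4$, there is an instance with advantage $\gamma$ on which no preference function without anchors has AUC above $3/4$. If $\gamma>1/4$, then on every instance with advantage $\gamma$, one with AUC 1 can be found with at most $|X|^4$ calls.*

**Proof:** The first statement is Theorem 3 with $k=0$ and $N\ge2$.

For the second, consider all positive $u,u'$ and negative $v,v'$, not necessarily distinct, and query the uniform distributions on $\{u,u'\}$ and $\{v,v'\}$. An answer with $\sigma_h(u,v)=\sigma_h(v',u')$ would have loss at least $1/4$ on its query, so it cannot occur. Thus no positive–negative pair has the same vector of comparisons as a negative–positive pair. Let $\psi$ be 1 on vectors of the first kind, 0 on those of the second kind, and $1/2$ on all others. $\square$

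We leave open whether, for weak AUC strictly between $3/4$ and $7/8$, rules without anchors can reach every loss $\epsilon>0$ with a number of calls independent of $|X|$.

## 5 Adding the scores

The other natural way to avoid thresholds is to output $\sum_t\alpha_th_t$, as RankBoost does. This fails however good the weak ranker is.

**Theorem 14** *For every $0<\gamma<1/2$, $T\ge1$ and $\delta>0$, there is an instance with advantage $\gamma$ on which every real linear combination of at most $T$ answers has AUC at most $1/2+\gamma+\delta$.*

**Proof:** Assume $\delta<1/2-\gamma$, and let $a=1/2+\gamma+\delta/3$. Choose integers $K\ge6T/\delta$, $J\ge12T^2/\delta$ and $M\ge(3K^2/\delta)^2$.

A random item consists of a uniform label $y\in\{-1,1\}$, signs $s_1,\dots,s_M$, and exponents $n_1,\dots,n_M$. Given $y$, these are all independent. Each $s_j$ equals $y$ with probability $a$, and each $n_j$ is uniform on $[J]$. Define the scores $\xi_j=s_j(2T)^{n_j}$. Conditioning on the exponents of a positive and a negative item shows that each $\xi_j$ has AUC exactly $a$.

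Given a query, call a positive item *heavy* if $p(u)>K\mathcal D^+(u)$, and a negative item heavy if $q(v)>K\mathcal D^-(v)$. Heavy items have mass at most $1/K$ under each of $\mathcal D^+$ and $\mathcal D^-$. Modify each $\xi_j$ by moving the heavy positive items to the top and the heavy negative items to the bottom, leaving the other scores unchanged. The ranker returns the best of these $M$ functions.

To check its advantage, let $L_j=(1-\sigma_{\xi_j}(u,v))/2$. Under $\mathcal D^+\times\mathcal D^-$, the $L_j$ are independent, lie in $[0,1]$, and have mean $1-a$. The $j$th modified function has loss $\mathbf E[FL_j]$ on the query, where $F$ is the density of $p\times q$ restricted to pairs with no heavy item. Since $0\le F\le K^2$ and $\mathbf E[F]\le1$, the average of these losses is at most
$$1-a+K^2\,\mathbf E\Big|\frac1M\sum_jL_j-(1-a)\Big|\le1-a+\frac{K^2}{\sqrt M}\le\frac12-\gamma.$$

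Now fix a linear combination $H$ of at most $T$ answers. On items that were heavy in none of the corresponding queries, $H$ agrees with a function $H'=\sum_{j\in I}\alpha_j\xi_j$, where $|I|\le T$ and all $\alpha_j\ne0$. Hence $\mathrm{AUC}(H)\le\mathrm{AUC}(H')+2T/K$.

If $I$ is empty, then $\mathrm{AUC}(H')=1/2$. Otherwise $H'(u)-H'(v)$ is a sum of at most $2T$ terms with independent exponents. For any two terms, the ratio of the larger magnitude to the smaller is below $2T$ with probability at most $2/J$. So, except with probability $4T^2/J$, the largest term outweighs all the others together. Given the exponents, that term is positive with probability $a$ or $1-a$. Therefore
$$\mathrm{AUC}(H)\le a+\frac{4T^2}J+\frac{2T}K\le\frac12+\gamma+\delta.\qquad\square$$
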